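# Rotting Makes Exploration Free in Generalized Linear Bandits with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized linear bandits with memory, the last $m$ actions reshape the user's preference through a matrix power with exponent $\gamma$. The best known regret bounds grow as $\sqrt T$ (Ann et al., 2026; Liu and Jia, 2026), as they do without memory. We show that rotting can reduce the regret to $\log T$. On the unit ball, for every smooth link with positive slope, we prove that whenever the oracle greedy policy has linear regret, optimal action sequences already supply the information needed for learning. An algorithm that only executes plans optimal for its current estimate then has logarithmic regret.

For linear rewards and a unit-norm parameter, matching lower bounds reveal a phase transition in $\rho=(m+1)^\gamma$. The minimax regret is $\Theta(d\sqrt T)$ if $\rho>9/11$ and $\Theta(d^2\log T)$ if $\rho\le 4/9$. For $m=1$ the transition is exactly at $\rho=4/5$, where the regret is $\Theta(d^{4/3}T^{1/3})$. Finally, for long memory and $\gamma$ near $-1$, we obtain logarithmic regret for almost every parameter on every convex body containing the origin in its interior.

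## 1. Introduction

A user who is shown similar items again and again eventually tires of them. Clerici et al. (2024) model this by transforming the preference vector with a power of the Gram matrix of recent actions. Negative powers describe rotting and positive powers describe rising. Even a greedy policy that knows the true parameter can then suffer linear regret, so the learner has to plan.

Work on this model has treated memory as a cost. Clerici et al. (2024) proved a regret bound of order $T^{3/4}$. Ann et al. (2026) extended the model to generalized linear rewards and reduced the leading terms to $\sqrt{mT}+d\sqrt T$. Liu and Jia (2026) obtained $\widetilde O(d\sqrt T+dm)$ for bounded memory maps, with a matching lower bound. However, the $d\sqrt T$ part of that lower bound comes from an instance whose memory matrix is constant. This leaves a first question: *Is $\sqrt T$ regret still necessary when the user actually gets bored?*

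Without memory, the $\sqrt T$ rate on a curved action set has a clear cause. The optimal policy repeats one action, and that action carries no first-order information about the direction of the parameter. The learner must deviate, and pay for it, in order to learn (Rusmevichientong and Tsitsiklis, 2010). Rotting may remove this conflict, since a bored user rewards variety. This is not automatic. A planner could fight boredom by pausing or weakening the favorite action, which reveals nothing about other directions. Also, the learner sees each action only through the memory matrix, which can map varied actions to collinear features. We therefore ask a second question: *Does rotting force optimal behavior to be informative, and how much rotting does this take?*

Our contributions are as follows.

- On the unit ball, we show that the per-round loss $\Delta$ of oracle greedy bounds from below the information gathered by every optimal plan (Proposition 2). If $\Delta>0$, certainty-equivalent planning has regret $\mathrm{poly}(m)\,d^2\Delta^{-2}\log T$ for generalized linear rewards (Theorem 1). This covers every $\gamma<0$ once $(m+1)^\gamma\le4/9$.
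- For linear rewards, we prove upper and lower bounds that match in $d$ and $T$ on both sides of a phase transition. For $m=1$ we determine the minimax rate for every $\gamma$, including a $T^{1/3}$ rate at the critical point (Theorem 2).
- We show that the phenomenon does not require a symmetric action set. For long memory and $\gamma$ near $-1$, optimal plans on an arbitrary convex body around the origin excite all $d$ directions (Theorem 3).

## 2. Preliminaries

**Notations.** We write $\mathcal B_d$ for the Euclidean unit ball, $\mathbb S^{d-1}$ for its boundary, and $\|x\|_A^2=x^\top Ax$. The projection onto $\theta^\perp$ is $\Pi_\theta$, or $\Pi$ when $\theta$ is clear. Throughout, $d\ge2$, $m\ge1$ and $T\ge2$.

### 2.1 Generalized Linear Bandits with Memory

In round $t$ the agent picks $x_t$ from a compact set $\mathcal X\subseteq\mathcal B_d$ that contains $0$. With $x_s=0$ for $s\le0$, it observes
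$$
y_t=\mu(b_t^\top\theta^*)+\eta_t,\qquad b_t=M_t^\gamma x_t,\qquad M_t=I+\sum_{s=t-m}^{t-1}x_sx_s^\top .
$$
We call $b_t$ the *feature*, and $z_t=b_t^\top\theta$ the *score* under a parameter $\theta$. The agent knows $m$, $\gamma$, $\mu$ and a compact set $\Theta\subseteq\mathcal B_d\setminus\{0\}$ containing $\theta^*$. We put
$$
\rho=(m+1)^\gamma,\qquad R=\max\{1,\rho\},
$$
so that $\|b_t\|\le R$. Thus $\rho$ is the factor by which repetition multiplies the score of a unit action.

**Assumption 1 (Noise).** Given the past and $x_t$, the noise $\eta_t$ has mean zero and variance at most $\sigma^2$.

**Assumption 2 (Link function).** The link is twice continuously differentiable, with $0<l_\mu\le\dot\mu\le U_\mu$ and $|\ddot\mu|\le H_\mu$ on $[-3R,3R]$. We normalize $\mu(0)=0$, which does not change the regret.

Both assumptions are in force throughout. The letter $P$ denotes a factor between $1$ and $(m+1)^C$, where $C$ depends only on $(\gamma,\sigma,l_\mu,U_\mu,H_\mu)$. Its value may change from line to line, but it never depends on $d$.

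A *plan* is a sequence $\mathbf x\in\mathcal X^n$ played from empty memory. Its value is $F_n(\theta,\mathbf x)=\sum_{t\le n}\mu(b_t^\top\theta)$, and $\mathrm{OPT}_n(\theta)=\max_{\mathbf x}F_n(\theta,\mathbf x)$. The regret is
$$
\mathrm{Reg}_T=\mathrm{OPT}_T(\theta^*)-\mathbb E\sum_{t\le T}y_t .
$$

### 2.2 Long-Run Value and Oracle Greedy

Let $\|\theta\|\le3$. The initial memory affects only $m$ rewards, so it changes the value of a sequence by at most $D=6mU_\mu R$. Hence $\mathrm{OPT}_n+D$ is subadditive and $\mathrm{OPT}_n-D$ is superadditive. By Fekete's lemma, $g(\theta)=\lim_n\mathrm{OPT}_n(\theta)/n$ exists and
$$
|\mathrm{OPT}_n(\theta)-ng(\theta)|\le D. \tag{1}
$$
From an arbitrary initial memory, the same bound holds with $2D$.

By the *ball setting* we mean $\mathcal X=\mathcal B_d$ and $\Theta=\mathbb S^{d-1}$. Any other known norm can be absorbed into $\mu$, and Remark 1 treats unknown norms. By symmetry, $g$ is constant on the sphere. Oracle greedy, which maximizes the current expected reward, plays $\theta^*$ forever. Its regret is $\Delta T+O(D)$, where
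$$
\Delta=g-\mu(\rho)\ge0 .
$$
For $\gamma\ge0$ every score is at most $\rho$, so $\Delta=0$.

**Proposition 1 (Failure of oracle greedy on the ball).** In the ball setting, suppose that $\rho\le4/9$, or that $m=1$ and $\rho<4/5$. Then $\Delta\ge1/P$.

## 3. Main Results

### 3.1 Optimal Plans Are Informative

Information about the direction of $\theta$ comes from the transversal features $\Pi_\theta b_t$. An optimal plan cannot beat oracle greedy without producing them.

**Proposition 2 (Information in optimal plans).** In the ball setting with $\gamma<0$, every optimal plan of length $n$ for a parameter $\theta$ satisfies
$$
n\Delta\le P\Big(1+\sum_{t=1}^n\|\Pi_\theta b_t\|\Big).
$$

The proof addresses the two obstacles from the introduction. First, a plan with nearly collinear features earns little more than some plan with exactly collinear actions. Second, weakening the favorite action is wasteful. Spending the unused norm on an orthogonal direction spreads the spectrum of $M_t$, and this raises later scores because $\lambda\mapsto\lambda^\gamma$ is strictly convex. Oracle greedy is the only collinear candidate that survives.

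### 3.2 Logarithmic Regret for Generalized Linear Models

#### 3.2.1 Algorithm: CEP

**Algorithm 1: CEP (Certainty-Equivalent Planning).** Choose any $\hat\theta_1\in\Theta$. For $k=1,2,\dots$:

1. Compute an optimal plan of length $n_k=2^k$ for $\hat\theta_k$.
2. Execute $N$ copies of this plan, each followed by $m$ zero actions to empty the memory.
3. With all sums over the current epoch, set $V_k=\sum_tb_tb_t^\top$ and
$$
\hat\theta_{k+1}\in\arg\min_{\theta\in\Theta}\Big\|\sum_t\big(\mu(b_t^\top\theta)-y_t\big)b_t\Big\|_{V_k^{-1}} .
$$
If $V_k$ is singular, keep $\hat\theta_k$.

The estimator is that of Filippi et al. (2010), and ties are broken measurably. As in earlier work on this model, we assume an exact planning oracle.

**Choice of copies.** On a general action set, $N=1$. On the ball we use $N=2(d-1)$ isometric copies. Let $u_1,\dots,u_{d-1}$ be an orthonormal eigenbasis of the plan's matrix $\sum_t\Pi b_tb_t^\top\Pi$ on $\hat\theta_k^\perp$. For each cyclic shift $j$ and each sign, apply the isometry that fixes $\hat\theta_k$ and sends every $u_i$ to $\pm u_{i+j}$. Every copy is still exactly optimal for $\hat\theta_k$. The signs cancel the cross terms and the shifts equalize the eigenvalues. For unit $\hat\theta_k$ this gives
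$$
V_k=2(d-1)\Big(\sum_{t\le n_k}(b_t^\top\hat\theta_k)^2\Big)\hat\theta_k\hat\theta_k^\top+2\Big(\sum_{t\le n_k}\|\Pi b_t\|^2\Big)\Pi , \tag{2}
$$
where the sums run over the original plan.

#### 3.2.2 Regret Bound

**Theorem 1 (Regret of CEP on the ball).** In the ball setting, suppose that $\Delta>0$. Then for every $\theta^*\in\mathbb S^{d-1}$ and every $T$, CEP satisfies
$$
\mathrm{Reg}_T\le P\,\frac{d^2}{\Delta^2}\log T .
$$
In particular, $\mathrm{Reg}_T\le P\,d^2\log T$ whenever $(m+1)^\gamma\le4/9$.

**Discussion of Theorem 1.** Clerici et al. (2024) and Ann et al. (2026) use the linear regret of oracle greedy to explain why the problem is difficult. On the ball, that same property guarantees logarithmic regret. The quantity $\Delta$ is not a gap between the best and second-best plans. There is no such gap here, since plans form a continuum. CEP needs neither $\Delta$ nor $T$, and it uses no bonus or warm-up phase.

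**Remark 1 (Unknown norm).** Let $\mathcal X=\mathcal B_d$, $\rho\le4/9$ and $\Theta=\{r\le\|\theta\|\le1\}$ with $r\in(0,1)$. Then CEP has $O(\log T)$ regret for almost every $\theta^*\in\Theta$, and for every $\theta^*\in\Theta$ if the link is linear (Appendix D). The linear experiment of Ann et al. (2026), with $\gamma=-5$ and $m=30$ on the ball, lies in this regime.

### 3.3 Phase Transition for Linear Rewards

Consider the ball setting with $\mu(z)=z$ and independent $\mathcal N(0,1)$ noise. Let $\mathfrak R_T$ be the infimum over all algorithms of $\sup_{\theta^*\in\mathbb S^{d-1}}\mathrm{Reg}_T$.

**Theorem 2 (Minimax regret).** The following hold for $T\ge Cd^3$, where $C$ and the implied constants depend only on $(m,\gamma)$.

1. If $\rho>9/11$, or if $m=1$ and $\rho>4/5$, then $\mathfrak R_T=\Theta(d\sqrt T)$.
2. If $m=1$ and $\rho=4/5$, then $\mathfrak R_T=\Theta(d^{4/3}T^{1/3})$.
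3. If $\rho\le4/9$, or if $m=1$ and $\rho<4/5$, then $\mathfrak R_T=\Theta(d^2\log T)$.

**Discussion of Theorem 2.** Theorem 1 is optimal in $d$ and $T$, and some minimum amount of rotting is necessary for it. For every $m$ and $d$, the change from $\sqrt T$ to $\log T$ happens when $-\gamma\log(m+1)$ lies between $\log(11/9)$ and $\log(9/4)$. Rising memory always falls in the first regime.

The three rates reflect three prices of information. Deviating from $\theta^*$ by an angle $\alpha$ yields information of order $\alpha^2$ per round. This costs order $\alpha^2$ in the first regime and order $\alpha^4$ in the second. In the third regime, the optimal plan already deviates.

### 3.4 General Convex Action Sets

On the ball, symmetry turns one transversal direction into all of them. Without symmetry, a single optimal plan has to excite the whole space.

**Theorem 3 (Regret of CEP on convex bodies).** Let $r\in(0,1)$, let $\mathcal X$ be compact and convex with $r\mathcal B_d\subseteq\mathcal X\subseteq\mathcal B_d$, and let $\Theta=\{r\le\|\theta\|\le1\}$. There is $m_0=m_0(d,r,\mu)$ with the following property. For every $m\ge m_0$ there is $c_0\in(0,1)$ such that, whenever $|\gamma+1|\le c_0$:

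1. Every optimal plan of length $n\ge1/c_0$, for every $\theta\in\Theta$, satisfies $\sum_tb_tb_t^\top\succeq c_0nI$.
2. For Lebesgue-almost every $\theta^*\in\Theta$, CEP with $N=1$ has $\mathrm{Reg}_T=O(\log T)$, with an instance-dependent constant.

**Discussion of Theorem 3.** The action set need not be smooth or symmetric, and the algorithm may use any optimal plan. The proof shows that an unused direction $u$ can always be turned into profit. Tilting a run of actions toward $u$ loses reward, and tilting the next run toward $-u$ recovers it. To leading order, the two effects cancel. We break the cancellation by playing a multiple of $u$ once, timed so that it leaves the window between the two runs. It damps the loss but not the recovery.

## 4. Conclusion

Sufficiently strong rotting makes optimal behavior informative and lowers the regret from $\sqrt T$ to $\log T$. Our results concern parameters bounded away from zero and long horizons, and we have not optimized the polynomial dependence on $m$. Three questions remain open: the exact transition on the ball for $m\ge2$, explicit constants in Theorem 3, and its extension to other rotting exponents.

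## Appendix A. Related Work

**Bandits with memory.** The closest works are Clerici et al. (2024), Ann et al. (2026) and Liu and Jia (2026). Inequality (1) is a form of the finite-memory span argument used in that line. The lower bound of Liu and Jia is a worst case over memory maps and parameter norms, so it is consistent with our results.

**Curved action sets.** Rusmevichientong and Tsitsiklis (2010) prove the $d\sqrt T$ rate on the sphere. Their phased algorithm, like ours, exploits the fact that the loss is quadratic in the estimation error. Banerjee et al. (2023) and Güçlü and Bose (2024) study the trade-off between regret and information on such sets. Lumbreras and Tomamichel (2024) obtain polylogarithmic regret when the noise vanishes near the optimum. Our noise does not vanish.

**Free exploration.** Informative optimal behavior is known to give fast rates in contextual bandits (Hao et al., 2020), linear MDPs (Papini et al., 2021), pricing (Broder and Rusmevichientong, 2012) and control (Cassel et al., 2020). Diverse contexts similarly help greedy algorithms (Kannan et al., 2018; Bastani et al., 2021). These works assume a diversity or nondegeneracy condition, whereas we derive one from the memory dynamics. Our use of the van Trees inequality follows the pricing literature (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014).

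## Appendix B. Proof of Proposition 1

Fix a unit vector $u\perp\theta$ and $\alpha\in(0,1/2]$. Play
$$
x_t=\cos(\alpha\delta_t)\,\theta+\sin(\alpha\delta_t)\,u,\qquad \delta_t=\cos(\pi t/m).
$$
For $t>m$ let $\bar\delta_t=\frac1m\sum_{j=1}^m\delta_{t-j}$, and rotate the frame $(\theta,u)$ by the angle $\alpha\bar\delta_t$. In the new frame, the angles of the actions in the window sum to zero. Hence the off-diagonal entry of $M_t$ is $O(m\alpha^3)$. Its first diagonal entry is at most $m+1$, and its second is $1+O(m\alpha^2)$. By Lemma 4,
$$
\begin{aligned}
z_t&\ge\rho\cos(\alpha\bar\delta_t)\cos\big(\alpha(\delta_t-\bar\delta_t)\big)-\alpha^2\bar\delta_t(\delta_t-\bar\delta_t)-P\alpha^3\\
&\ge\rho+\alpha^2\Big[(1-\rho)(\bar\delta_t^2-\delta_t\bar\delta_t)-\frac\rho2\delta_t^2\Big]-P\alpha^3 .
\end{aligned}
$$

Let $h=\frac1m\sum_{j=1}^me^{-i\pi j/m}$. Then $\operatorname{Re}h=-1/m$ and $|h|=1/(m\sin\frac{\pi}{2m})\ge2/\pi$. Over a period of $2m$ rounds, the bracket has average
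$$
v\Big[(1-\rho)(|h|^2-\operatorname{Re}h)-\frac\rho2\Big],
$$
where $v\ge1/2$ is the average of $\delta_t^2$. For $\rho\le4/9$ this is at least $\frac19(10/\pi^2-1)>0$. For $m=1$ it equals $2-5\rho/2$, which is positive when $\rho<4/5$.

Call this positive lower bound $c$. Expanding $\mu$ at $\rho$ gives $\Delta\ge c\,l_\mu\alpha^2-P\alpha^3$ for $\alpha\le1/P$. Choosing $\alpha=1/P'$ for a large enough polynomial factor $P'$ proves the claim. ∎

## Appendix C. Proof of Proposition 2

Put $\beta=-\gamma>0$. For $a\in[0,1]^n$, the collinear plan $(a_t\theta)_t$ has scores $a_tq_t^\gamma$, where $q_t=1+\sum_{s=t-m}^{t-1}a_s^2$. Let $\mathrm{COL}_n$ be the best value of such a plan.

**Step 1: from collinear features to collinear actions.** We show that every plan satisfies
$$
F_n(\theta,\mathbf x)\le\mathrm{COL}_n+P\sum_t\epsilon_t,\qquad \epsilon_t=\|\Pi b_t\|. \tag{3}
$$
Take $a_t=|\theta^\top x_t|$, so that $q_t=\theta^\top M_t\theta$. Since $\mu$ is increasing and Lipschitz, it suffices to prove $\sum_t(z_t-a_tq_t^\gamma)_+\le P\sum_t\epsilon_t$.

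From $x_t=M_t^\beta(z_t\theta+\Pi b_t)$ we obtain
$$
\|x_t-z_tM_t^\beta\theta\|\le\epsilon_t/\rho,\qquad |z_t|\,\theta^\top M_t^\beta\theta\le a_t+\epsilon_t/\rho. \tag{4}
$$
Let $\lambda$ be a random eigenvalue of $M_t$, drawn with probabilities equal to the squared coordinates of $\theta$ in an orthonormal eigenbasis. Then $\theta^\top M_t^p\theta=\mathbb E\lambda^p$ for all $p$.

*Case $\beta\ge1$.* Jensen's inequality gives $\mathbb E\lambda^\beta\ge q_t^\beta$. Then (4) yields $z_t\le a_tq_t^\gamma+\epsilon_t/\rho$, as required.

*Case $\beta<1$.* Define the tilt $\tau_t=\|\Pi M_t\theta\|/q_t\le m$. For $p\ge0$,
$$
1+\frac{\|\Pi M_t^p\theta\|^2}{(\theta^\top M_t^p\theta)^2}=\frac{\mathbb E\lambda^{2p}}{(\mathbb E\lambda^p)^2}.
$$
The right side is nondecreasing in $p$, because $p\mapsto\log\mathbb E\lambda^p$ is convex. Hence $\|\Pi M_t^\beta\theta\|\le\tau_t\,\theta^\top M_t^\beta\theta$, and (4) gives
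$$
\|\Pi x_t\|\le\tau_ta_t+(m+1)\epsilon_t/\rho .
$$
We also have $q_t\tau_t\le\sum_sa_s\|\Pi x_s\|$ and $\sum_sa_s^2/q_t\le m/(m+1)$, where both sums run over the window. Therefore
$$
\tau_t\le\frac m{m+1}\max_{t-m\le s<t}\tau_s+w_t,\qquad w_t=\frac{m+1}\rho\sum_{s=t-m}^{t-1}\epsilon_s ,
$$
with $\tau_s=\epsilon_s=0$ for $s\le0$.

Let $\nu=(m/(m+1))^{1/m}\le1-\frac1{m(m+1)}$. Induction gives $\tau_t\le\sum_{s\le t}\nu^{t-s}w_s$, and so $\sum_t\tau_t\le P\sum_t\epsilon_t$. Finally, $\lambda\mapsto\lambda^\gamma$ is $1$-Lipschitz on $[1,\infty)$, so
$$
\|M_t^\gamma\theta-q_t^\gamma\theta\|\le\|M_t\theta-q_t\theta\|=q_t\tau_t .
$$
Thus $z_t\le a_tq_t^\gamma+(m+1)\tau_t$, and (3) follows.

**Step 2: improving a collinear plan.** Now let $a$ attain $\mathrm{COL}_n$, and put $Z=\sum_t(1-a_t)$. Everywhere on $[0,1]^n$, the partial derivative of the collinear value in $a_t$ is at least $l_\mu\rho-2\beta U_\mu ma_t$. This has two consequences. The maximizer has $a_t\ge1/P$ for all $t$. Also, comparison with the all-ones plan gives
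$$
\mathrm{COL}_n\le n\mu(\rho)+U_\mu m+2\beta U_\mu mZ. \tag{5}
$$

Choose a residue class $\mathcal T$ modulo $m+1$ in $\{1,\dots,n-1\}$ with $\sum_{t\in\mathcal T}(1-a_t)\ge(Z-1)/(m+1)$. Fix a unit vector $u\perp\theta$. For each $t\in\mathcal T$, replace $a_t\theta$ by $a_t\theta+\sqrt{1-a_t^2}\,u$.

A modified round has a collinear window, so its score is unchanged. Any other round $s$ now has score $a_s\mathbb E\lambda^\gamma$ with $\mathbb E\lambda=q_s$. By Jensen's inequality, this is at least its old score. For $s=t+1$ with $t\in\mathcal T$,
$$
\operatorname{Var}\lambda=\|\Pi M_s\theta\|^2=a_t^2(1-a_t^2).
$$
The second derivative of $\lambda^\gamma$ is at least $\beta\rho/(m+1)^2$ on $[1,m+1]$, so this round gains at least $(1-a_t)/P$. Summing over $\mathcal T$ gives
$$
Z\le1+P(\mathrm{OPT}_n-\mathrm{COL}_n). \tag{6}
$$

**Step 3: conclusion.** For an optimal plan, (3) gives $\mathrm{OPT}_n-\mathrm{COL}_n\le P\sum_t\epsilon_t$. Combining this with (1), (5) and (6),
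$$
n\Delta\le D+(\mathrm{OPT}_n-\mathrm{COL}_n)+(\mathrm{COL}_n-n\mu(\rho))\le P\Big(1+\sum_t\epsilon_t\Big).\qquad∎
$$

## Appendix D. Proof of Theorem 1

Define the *shortfall* of an epoch as its length times $g(\theta^*)$, minus its expected reward. By (1), completing the last epoch lowers the total shortfall by at most $2D$. Hence $\mathrm{Reg}_T$ is at most $3D$ plus the total shortfall of the epochs begun by time $T$. There are at most $1+\log_2T$ such epochs.

Suppose $n_k\ge2P/\Delta$, with $P$ as in Proposition 2. That proposition and Cauchy–Schwarz give
$$
\sum_t\|\Pi b_t\|^2\ge n_k\Delta^2/(4P^2).
$$
The plan also earns at least as much as oracle greedy under $\hat\theta_k$. Hence $U_\mu\sum_t|b_t^\top\hat\theta_k|\ge n_kl_\mu\rho$, and
$$
\sum_t(b_t^\top\hat\theta_k)^2\ge n_k(l_\mu\rho/U_\mu)^2 .
$$
Since $\Delta\le U_\mu$, equation (2) gives $V_k\succeq(n_k\Delta^2/P)I$, whatever the value of $\hat\theta_k$.

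By Lemma 1 below, epoch $k+1$ then has shortfall at most $Pd^2/\Delta^2$. Every remaining epoch lasts at most $Pd/\Delta$ rounds, so it obeys the same bound. Summing over epochs proves the first claim, and Proposition 1 gives the second. ∎

### D.1 Technical lemma

We allow suboptimal plans here, for use in Appendix E.

**Lemma 1 (Shortfall of an epoch).** Suppose that the plan of epoch $k$ has value within $\varepsilon_k$ of $\mathrm{OPT}_{n_k}(\hat\theta_k)$, and that $V_{k-1}\succeq\Lambda I$ surely for some $\Lambda>0$. Assume either (a) the ball setting, or (b) that $g$ has a second-order Taylor expansion at $\theta^*$. Then the shortfall of epoch $k$ is at most
$$
N\Big(4D+2\varepsilon_k+C_*\frac{4\sigma^2d\,n_k}{l_\mu^2\Lambda}\Big).
$$
In case (a), $C_*=U_\mu R+H_\mu R^2$. In case (b), $C_*$ is finite and independent of $k$. Condition (b) holds for almost every $\theta^*\in\mathcal B_d$.

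*Proof.* Write $\hat\theta=\hat\theta_k$, $V=V_{k-1}$, $n=n_k$ and $\delta=\|\hat\theta-\theta^*\|$. Let $G(\theta)$ be the sum inside the norm in step 3 of epoch $k-1$. Then
$$
l_\mu\|\hat\theta-\theta^*\|_V^2\le\langle G(\hat\theta)-G(\theta^*),\hat\theta-\theta^*\rangle\le2\|G(\theta^*)\|_{V^{-1}}\|\hat\theta-\theta^*\|_V .
$$
The features of an epoch are fixed before it starts, so $\mathbb E\|G(\theta^*)\|_{V^{-1}}^2\le\sigma^2d$. Hence $\mathbb E\delta^2\le4\sigma^2d/(l_\mu^2\Lambda)$.

Let $F(\theta)$ be the value of one copy of the plan. Its gradient has norm at most $nU_\mu R$, and its Hessian has norm at most $nH_\mu R^2$. Define a second point $\theta'$ at distance $\delta$ from $\hat\theta$ as follows.

- In case (a), let $\theta'=2\langle\theta^*,\hat\theta\rangle\hat\theta-\theta^*$. This is a unit vector, and $\|\theta^*+\theta'-2\hat\theta\|=\delta^2$.
- In case (b), let $\theta'=2\hat\theta-\theta^*$.

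Put $C_1=U_\mu R+H_\mu R^2$. In both cases, Taylor expansion at $\hat\theta$ and (1) give
$$
F(\theta^*)\ge2F(\hat\theta)-F(\theta')-C_1n\delta^2\ge n\big(2g(\hat\theta)-g(\theta')\big)-3D-2\varepsilon_k-C_1n\delta^2 .
$$
In case (a), $2g(\hat\theta)-g(\theta')=g(\theta^*)$. In case (b), $g$ is bounded, so on $3\mathcal B_d$ it differs from its tangent plane at $\theta^*$ by at most $C_2\|\theta-\theta^*\|^2$ for some $C_2$. Then $2g(\hat\theta)-g(\theta')\ge g(\theta^*)-6C_2\delta^2$. The $m$ zero actions cost at most $D$ per copy, which proves the bound.

Finally, $g+H_\mu R^2\|\cdot\|^2/2$ is a limit of maxima of convex functions, so it is convex on $3\mathcal B_d$. Lemma 7 gives the last claim. ∎

*Proof of Remark 1.* The links $z\mapsto\mu(Sz)$ with $S\in[r,1]$ satisfy Assumption 2 with common constants. The proof of Theorem 1, applied to the direction of $\hat\theta_k$, therefore gives $V_k\succeq cn_kI$ for some $c>0$ and all large $k$, uniformly over $\hat\theta_k\in\Theta$. Now apply Lemma 1(b). For the linear link, $g(\theta)$ is a multiple of $\|\theta\|$, so (b) holds at every $\theta^*\ne0$. ∎

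## Appendix E. Proof of Theorem 2

In this appendix, $c$ and $C$ are positive constants depending only on $(m,\gamma)$. Put $e_t=1-x_t^\top\theta^*\in[0,2]$, so that $\|x_t-\theta^*\|^2\le2e_t$. We use Lemmas 2 and 3, proved below.

**Upper bounds.** Case 3 follows from Theorem 1 and Proposition 1. In cases 1 and 2, Lemma 2 gives $g=\rho$. We run CEP with the following explicit plans of length $n\ge Cd$, where $u\perp\hat\theta_k$ is a unit vector. Earlier epochs use arbitrary plans and cost $O(d^2)$ in total.

*Case 1.* Play $u$ for $\lceil\sqrt{nd}\rceil$ rounds, and then play $\hat\theta_k$. This plan is within $C\sqrt{nd}$ of optimal, and (2) gives $V_k\succeq c\sqrt{nd}\,I$. By Lemma 1, an epoch with plan length $n$ has shortfall $O(d\sqrt{nd})$.

*Case 2.* Put $e=(d/n)^{1/3}$ and $a=1-e$, and alternate between $a\hat\theta_k\pm\sqrt{1-a^2}\,u$. Here $b_t=x_t-\frac15(2a^2-1)x_{t-1}$ for $t\ge2$. Therefore
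$$
b_t^\top\hat\theta_k=\tfrac45-\tfrac65e^2+\tfrac25e^3,\qquad\|\Pi b_t\|\ge\tfrac45\sqrt e .
$$
The plan is within $Cne^2$ of optimal, and $V_k\succeq cne\,I$. The shortfall is $O(d^{5/3}n^{1/3})$.

Summing over dyadic $n\le2T/d$ gives $O(d\sqrt T)$ and $O(d^{4/3}T^{1/3})$, respectively.

**Lower bounds.** Fix an algorithm, and let $\mathcal R$ be its regret averaged over the prior of Lemma 3. We use the quantities $J_n$ and $\mathcal L_{i,j}$ from that lemma.

Since $J_{2n}\le2R^2n$, we have $\mathbb E\mathcal L_{n,2n}\ge cd^2$ for $Cd^2\le n\le T/2$. Summing over dyadic $n$ gives $\mathcal R\ge cd^2\log T$. This proves case 3.

For the other cases, let $Z=\mathbb E\sum_{t\le T}e_t$. Projecting all actions onto the line through $\theta^*$ makes all features parallel to $\theta^*$. By Lemma 4, it follows that $\|\Pi b_t\|\le C\sum_{s=t-m}^t\|\Pi x_s\|$. Hence $J_T\le CZ$, and Lemma 3 with $n=\lfloor T/2\rfloor$ gives
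$$
\mathcal R\ge\frac{cTd^2}{Z+d^2}-C. \tag{7}
$$
In case 1, Lemma 2 gives $\mathcal R\ge cZ-C$. Use this if $Z\ge d\sqrt T$, and use (7) otherwise. In case 2, Lemma 2 and Jensen's inequality give $\mathcal R\ge cZ^2/T-C$. Use this if $Z\ge(dT)^{2/3}$, and use (7) otherwise. ∎

### E.1 Technical lemmas

**Lemma 2 (Cost of deviating).** For every horizon $T$, every action sequence satisfies
$$
\sum_{t\le T}z_t\le T\rho+C-c\sum_{t\le T}e_t\quad\text{in case 1},\qquad
\sum_{t\le T}z_t\le T\rho+C-c\sum_{t\le T}e_t^2\quad\text{in case 2}.
$$

*Proof.* Write $\theta=\theta^*$ and consider $t>m$. Boundary terms are absorbed into $C$.

*Case $\gamma\ge0$.* Let $A=M_t^\gamma$, so that $I\preceq A\preceq\rho I$. Then
$$
2z_t=\|\theta\|_A^2+\|x_t\|_A^2-\|\theta-x_t\|_A^2\le\rho+(\rho-1+\|x_t\|^2)-\|\theta-x_t\|^2=2\rho-2e_t .
$$

*Case $9/11<\rho<1$.* Convexity gives $(1+s)^\gamma\le1-(1-\rho)s/m$ on $[0,m]$. Hence $E=M_t^\gamma-\rho I$ satisfies
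$$
0\preceq E\preceq\frac{1-\rho}m\sum_{s=t-m}^{t-1}(I-x_sx_s^\top).
$$
Let $w=(\theta+x_t)/2$. Then $\theta^\top Ex_t\le w^\top Ew$ and $\|w\|^2\le1-e_t/2$. Also,
$$
x_t^\top x_s=1-e_t-e_s+(x_t-\theta)^\top(x_s-\theta)\ge1-2e_t-2e_s .
$$
It follows that
$$
\|w\|^2-(w^\top x_s)^2\le\|w\|^2+1-2w^\top x_s\le\tfrac32e_t+3e_s ,
$$
and therefore
$$
z_t\le\rho-\rho e_t+(1-\rho)\Big(\frac32e_t+\frac3m\sum_{s=t-m}^{t-1}e_s\Big).
$$
Summing over $t$ proves the claim with $c=(11\rho-9)/2$.

*Case $m=1$ and $4/5\le\rho<1$.* Put $\kappa=1-\rho$. By the same convexity bound, $M_t^\gamma=I-\kappa vv^\top$, where $\|v\|\le1$ and $v$ is $x_{t-1}$ times a scalar that is at least $1$. Thus $z_t=1-e_t-\kappa(\theta^\top v)(v^\top x_t)$. We claim that
$$
z_t\le\rho-(1-2\kappa)e_t+3\kappa e_{t-1}-\tfrac\kappa2e_t^2. \tag{8}
$$
If $\theta^\top v<0$, then $e_{t-1}>1$, and (8) follows from $z_t\le\rho-e_t+2\kappa$.

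Otherwise, let $e'=1-\theta^\top v$, so that $0\le e'\le\min\{1,e_{t-1}\}$, and let $S=e'+e_t\le3$. Then
$$
-v^\top x_t\le1-\tfrac12\|v+x_t\|^2\le1-\tfrac12(2-S)^2=-1+(2S-S^2/2).
$$
Since $2S-S^2/2\ge0$, we get $z_t\le\rho-e_t+\kappa e'+\kappa(2S-S^2/2)$, which implies (8). Summing (8) gives
$$
\sum_tz_t\le T\rho+C-(5\rho-4)\sum_te_t-\frac{1-\rho}2\sum_te_t^2 .\qquad∎
$$

**Lemma 3 (Cost of missing information).** There is a prior on $\mathbb S^{d-1}$ with the following property. For any algorithm, there are random variables $\mathcal L_{i,j}\ge0$, additive over adjacent intervals $(i,j]$, such that $\mathbb E\mathcal L_{0,T}$ is the Bayesian regret. For $C\le n\le T/2$, they satisfy
$$
\mathbb E\mathcal L_{n,2n}\ge\frac{cnd^2}{J_{2n}+d^2}-\frac Cn,\qquad J_n=\mathbb E\sum_{t\le n}\|\Pi_{\theta^*}b_t\|^2 .
$$

*Proof.* Let $s_t$ be the last $m$ actions after round $t$. Let $W_t(\theta,s)$ be the optimal total reward of rounds $t+1,\dots,T$ from memory $s$. Define
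$$
\mathcal L_{i,j}(\theta)=W_i(\theta,s_i)-W_j(\theta,s_j)-\theta^\top\sum_{i<t\le j}b_t .
$$
This is additive in the interval and nonnegative for every $\theta$. We set $\mathcal L_{i,j}=\mathcal L_{i,j}(\theta^*)$.

We first show that $W_t(\cdot,s)$ is $C$-Lipschitz on the sphere, uniformly in $T$. Given unit vectors $\theta,\theta'$, choose a rotation $Q$ with $Q\theta=\theta'$ and $\|Q-I\|=\|\theta-\theta'\|$. Then $W_t(\theta,s)=W_t(\theta',Qs)$. Replacing $Qs$ by $s$ affects only $m$ rewards, each by at most $C\|\theta-\theta'\|$ by Lemma 4.

Let $B=\sum_{n<t\le2n}b_t$ and $\tilde\theta=B/\|B\|$, with $\tilde\theta$ a fixed unit vector if $B=0$. Put $\delta=\|\tilde\theta-\theta^*\|\le2$. If $\|B\|\ge n\rho/2$, then
$$
\mathcal L_{n,2n}\ge\mathcal L_{n,2n}(\theta^*)-\mathcal L_{n,2n}(\tilde\theta)\ge\tfrac12\|B\|\delta^2-C\delta\ge\tfrac18n\rho\delta^2-C/n .
$$
Otherwise, (1) and $g\ge\rho$ give $\mathcal L_{n,2n}\ge n\rho/2-4D\ge n\rho/4$. In both cases,
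$$
\mathcal L_{n,2n}\ge n\rho\delta^2/16-C/n .
$$

It remains to bound $\mathbb E\delta^2$ from below. Let $p=d-1$ and $h=1/(2\sqrt p)$. Put $\theta^*=(w,\sqrt{1-\|w\|^2})$, where the $p$ coordinates of $w$ are independent with density $h^{-1}\cos^2(\pi w_i/2h)$ on $[-h,h]$. The Fisher information of this prior has trace $4\pi^2p^2$.

The Jacobian of $w\mapsto\theta^*$ has range $(\theta^*)^\perp$ and squared operator norm at most $4/3$. Since the noise is Gaussian, the Fisher information of the first $2n$ rounds has expected trace at most $\frac43J_{2n}$. The first $p$ coordinates of $\tilde\theta$ form an estimator of $w$ based on these rounds. Lemma 6 therefore gives $\mathbb E\delta^2\ge cd^2/(J_{2n}+d^2)$. ∎

## Appendix F. Proof of Theorem 3

Part 2 follows from part 1 and Lemma 1(b), because every epoch then has bounded shortfall. We prove part 1 by contradiction.

Put $L=\log m$. In this appendix, constants depend only on $(d,r,\mu)$, the notation $\widetilde O$ hides constant powers of $L$, and $o(\cdot)$ refers to $m\to\infty$.

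**Step 1: a stationary counterexample.** Suppose part 1 fails for some $m\ge r^{-2}$. By compactness, there are $\gamma_j\to-1$, $\theta_j\to\theta\in\Theta$, unit vectors $u_j\to u$, and optimal plans of lengths $n_j\to\infty$ with $n_j^{-1}\sum_t(u_j^\top b_t)^2\to0$. We may assume $\theta^\top u\ge0$.

Pad each plan with zeros on both sides, move the origin to a uniformly random round of the plan, and take a weak subsequential limit on the compact space $\mathcal X^{\mathbb Z}$. The limit is a stationary process $(x_t)_{t\in\mathbb Z}$. With $\gamma=-1$ and parameter $\theta$, it has three properties.

- **(i)** Almost surely, $u^\top b_t=0$ for all $t$.
- **(ii)** $\mathbb E\mu(z_0)\ge\mu(r/(2\sqrt m))$. This follows by comparison with the constant action $\theta/(\|\theta\|\sqrt m)$, whose long-run score is $\|\theta\|/(2\sqrt m)$.
- **(iii)** Almost surely, no change of finitely many actions increases the total reward.

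To verify (iii), consider the largest gain obtainable by changing $x_{-K},\dots,x_K$. This is a nonnegative continuous function of $(\gamma,\theta,x)$. It vanishes for all but $O(K+m)$ shifts of the $j$th plan, so its expectation in the limit is zero.

**Step 2: the actions lie in $u^\perp$.** Let $w_t=M_t^{-1}u$ and
$$
N_t=M_t+x_tx_t^\top=M_{t+1}+x_{t-m}x_{t-m}^\top .
$$
By (i), $x_t^\top w_t=0$, so $N_t^{-1}u=w_t$. The Sherman–Morrison formula gives
$$
w_{t+1}=w_t+\frac{x_{t-m}^\top w_t}{1-\|x_{t-m}\|_{N_t^{-1}}^2}N_t^{-1}x_{t-m},
\qquad u^\top w_{t+1}\ge u^\top w_t+(x_{t-m}^\top w_t)^2 .
$$
By stationarity, $\mathbb E u^\top w_{t+1}=\mathbb E u^\top w_t$. Hence $x_{t-m}^\top w_t=0$ and $w_{t+1}=w_t$ almost surely. The common value $w$ is orthogonal to every action, so $u=M_tw=w$. Thus all actions lie in $u^\perp$.

**Step 3: selecting typical rounds.** Define
$$
\ell_t=\|x_t\|_{M_t^{-1}},\qquad h_s=\sum_{t=s+1}^{s+m}\ell_t\|x_s\|_{M_t^{-1}}^2 .
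$$
We have $|z_t|\le\ell_t$, and Lemma 5 gives $\mathbb E\ell_0^2=O(L/m)$. By stationarity,
$$
\mathbb Eh_0=\mathbb E\Big[\ell_0\sum_{s=-m}^{-1}\|x_s\|^2_{M_0^{-1}}\Big]\le d\,\mathbb E\ell_0 .
$$
Let $c_1=l_\mu r/(4U_\mu)$. Call round $s$ *good* if
$$
z_s\ge c_1/\sqrt m\qquad\text{and}\qquad\max\{\ell_s,h_s,h_{s-m}\}\le L^3/\sqrt m .
$$
By (ii), $\mathbb E(z_0)_+\ge2c_1/\sqrt m$. By Cauchy–Schwarz, the first condition therefore has probability $\Omega(1/L)$. By Markov's inequality, the second fails with probability $O(L^{-2})$. So a round is good with probability $\Omega(1/L)$.

Let $n=\lfloor m^{0.9}\rfloor$ and $\mathcal I=\{1,\dots,n\}$. With probability $\Omega(1/L)$, the set $\mathcal I$ contains $\Omega(n/L)$ good rounds.

Write $G(i,j)=I+\sum_{s=i}^jx_sx_s^\top$. Set $A=G(n+1-m,0)$ and $B=G(n+1,m)$, and let
$$
X_A=\sum_{s\in\mathcal I\cup(\mathcal I-m)}\|x_s\|_{A^{-1}}^2,\qquad X_B=\sum_{s\in\mathcal I\cup(\mathcal I+m)}\|x_s\|_{B^{-1}}^2 .
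$$
The function $\psi(j)=\mathbb E\log\det G(1,j)$ is concave, because its increments $\mathbb E\log(1+\|x_0\|_{G(-j,-1)^{-1}}^2)$ are nonincreasing. Also $\psi(0)=0$ and $\psi(j)\le d\log(1+j)$. Hence
$$
\mathbb E\log(1+X_A)\le\psi(m+n)-\psi(m-n)=O(nL/m),
$$
and the same holds for $X_B$. So $X_A,X_B\le2nL^3/m$, except with probability $O(L^{-2})$.

For large $m$, we can therefore fix one realization that lies in $u^\perp$, satisfies (iii), has $\Omega(n/L)$ good rounds in $\mathcal I$, and has $X_A,X_B=\widetilde O(m^{-0.1})$. Define the Euclidean norm
$$
\|x\|_\star^2=m\|x\|_{A^{-1}}^2+\sqrt m\sum_{t=n+1}^m\ell_t\|x\|_{M_t^{-1}}^2 .
$$
For $s\in\mathcal I$ we have $A\preceq M_s\preceq(1+X_A)A\preceq2A$. Every good $s\in\mathcal I$ thus has $\|x_s\|_\star\le2L^3$. Cover this ball by $O(L^{4d})$ sets of diameter $1/L$. By the pigeonhole principle, there are good rounds $t_1<\dots<t_{2k}$ in $\mathcal I$ such that
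$$
\|x_{t_i}-x_{t_j}\|_\star\le1/L\ \text{ for all }i,j,\qquad k=\Omega(n/L^{4d+1}). \tag{9}
$$

**Step 4: making room.** Put $\delta=m^{-1/2}$ and $t_0=t_k-m$. We make two preliminary changes.

First, replace $x_{t_0}$ by zero. Since $\|x_{t_0}\|_{M_t^{-1}}^2\le1/2$ for $t_0<t\le t_0+m$, Sherman–Morrison shows that the score of each such round changes by at most $2\ell_t\|x_{t_0}\|_{M_t^{-1}}^2$. The total cost is at most $U_\mu(1+2h_{t_0})$. This is $O(1)$ because $t_k$ is good.

Second, multiply $x_{t_1},\dots,x_{t_{2k}}$ by $1-\delta/r$. Tildes denote the resulting sequence and its associated quantities. We use the elementary bound
$$
I\preceq M\preceq M'\preceq(1+\epsilon)M\ \Longrightarrow\ |\theta^\top(M^{-1}-M'^{-1})x|\le\epsilon\|x\|_{M^{-1}}. \tag{10}
$$
It shows that the shrinking changes each score in rounds $1,\dots,m+n$ by $O(\delta\tilde\ell_t)$. By Lemma 5, the total cost is $\widetilde O(1)$.

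**Step 5: using the direction $u$.** Let $\delta_t=\delta$ for $t\in\{t_1,\dots,t_k\}$, let $\delta_t=-\delta$ for $t\in\{t_{k+1},\dots,t_{2k}\}$, and let $\delta_t=0$ otherwise. For a sign $\xi\in\{\pm1\}$, play $ru$ in round $t_0$ and $\tilde x_t+\xi\delta_tu$ in every other round. These actions lie in $\mathcal X$ by convexity. The reward of round $t_0$ does not decrease, because $\theta^\top u\ge0$.

With sums over the window of round $t$, define
$$
v_t=\sum_s\delta_s\tilde x_s,\qquad \phi_t=\theta^\top\tilde M_t^{-1}v_t,\qquad\chi_t=\tilde x_t^\top\tilde M_t^{-1}v_t,\qquad S_t=\omega_t+\sum_s\delta_s^2-\|v_t\|_{\tilde M_t^{-1}}^2 .
$$
Here $\omega_t=1+r^2$ for $t_0<t\le t_k$, and $\omega_t=1$ otherwise. Since $X^\top(I+XX^\top)^{-1}X\preceq I$ for every matrix $X$,
$$
\|v_t\|_{\tilde M_t^{-1}}^2\le\sum_s\delta_s^2\le2k/m=o(1).
$$
Hence $1\le S_t=\omega_t+o(1)$, $|\phi_t|\le1$ and $|\chi_t|\le\tilde\ell_t$.

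Block inversion on $u^\perp\oplus\mathbb Ru$ gives the new scores exactly. For $t\ne t_0$,
$$
z_t'=\tilde z_t+\frac{(\xi\,\theta^\top u-\phi_t)(\delta_t-\chi_t)}{S_t}.
$$
The correction vanishes outside $1\le t\le m+n$. By Lemma 5, the sum of its squares is at most $8\sum_{t=1}^{m+n}(\delta_t^2+\tilde\ell_t^2)=\widetilde O(1)$. We now expand $\mu$ and average over $\xi$, which removes the term containing $\theta^\top u$. The average gain over $\tilde x$ is at least
$$
-\sum_{i=1}^{2k}\dot\mu(\tilde z_{t_i})\frac{\delta_{t_i}\phi_{t_i}}{S_{t_i}}\;-\;U_\mu\sum_{t=1}^{m+n}\tilde\ell_t\|v_t\|_{\tilde M_t^{-1}}^2\;-\;\widetilde O(1). \tag{11}
$$
We compare these terms with $\Gamma=k^2\delta^2/\sqrt m$. By (9), $\Gamma\ge m^{0.3-o(1)}$.

*The second term of (11).* For $t\in\mathcal I$ we have $\tilde M_t\succeq A$. By Cauchy–Schwarz,
$$
\|v_t\|_{\tilde M_t^{-1}}^2\le2k\delta^2X_A=\widetilde O(m^{-0.2}),\qquad\sum_{t\in\mathcal I}\tilde\ell_t\le\sqrt{nX_A}=\widetilde O(m^{0.4}).
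$$
These rounds contribute $\widetilde O(m^{0.2})$. The same argument with $B$ handles $t\in\mathcal I+m$.

For $n<t\le m$, the window contains all of $t_1,\dots,t_{2k}$ and excludes $t_0$. Hence $\tilde M_t\succeq M_t/2$, and $v_t$ equals the fixed vector
$$
v=(1-\delta/r)\,\delta\sum_{i=1}^k(x_{t_i}-x_{t_{k+i}}).
$$
By (9), $\|v\|_\star\le k\delta/L$. These rounds therefore contribute $O(\|v\|_\star^2/\sqrt m)=O(\Gamma/L^2)$. In total, the second term is $o(\Gamma)$.

*The first term of (11).* Let $\bar z=z_{t_1}\ge c_1/\sqrt m$. For $t\in\mathcal I$, both $M_t$ and $\tilde M_t$ lie between $A$ and $(1+X_A)A$. By (9) and (10), uniformly in $i$ and $j$,
$$
\theta^\top\tilde M_{t_i}^{-1}\tilde x_{t_j}=\bar z+O\big(1/(L\sqrt m)\big)+\widetilde O(m^{-0.6})=\bar z\,(1+o(1)).
$$
It follows that
$$
\phi_{t_i}=\begin{cases}\bar z\delta\,(i-1+o(k)),&i\le k,\\ \bar z\delta\,(2k-i+1+o(k)),&i>k.\end{cases}
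$$
Since $\bar z\le L^3/\sqrt m$, we also have $\dot\mu(\tilde z_{t_i})=\dot\mu(0)+o(1)$. Finally, $\omega_{t_i}=1+r^2$ for $i\le k$ and $\omega_{t_i}=1$ for $i>k$. The first term of (11) therefore equals
$$
\frac{\dot\mu(0)\,\bar z\,\delta^2k^2}{2}\Big(1-\frac1{1+r^2}+o(1)\Big)=\Omega(\Gamma).
$$

For one of the two signs, the net gain over the original sequence is thus $\Omega(\Gamma)-o(\Gamma)-\widetilde O(1)$. This is positive for $m\ge m_0(d,r,\mu)$, which contradicts (iii). ∎

## Appendix G. Auxiliary Lemmas

**Lemma 4 (Matrix functions).** If $f$ is $K$-Lipschitz on an interval containing the spectra of symmetric matrices $M$ and $M'$, then $\|f(M)-f(M')\|_F\le K\|M-M'\|_F$.

This follows from the identity $\|f(M)-f(M')\|_F^2=\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2\langle v_i,v_j'\rangle^2$, where $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$ are orthonormal eigenpairs of the two matrices.

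**Lemma 5 (Elliptical potential).** For any actions in $\mathcal B_d$ and any $m$ consecutive rounds, $\sum_t\|x_t\|_{M_t^{-1}}^2\le2d\log(1+m)$.

This follows from Lemma 11 of Abbasi-Yadkori et al. (2011), since $M_t$ dominates the identity plus the Gram matrix of the earlier actions among those rounds.

**Lemma 6 (van Trees inequality; Gill and Levit, 1995).** Let $w$ have a $C^1$ density $\pi$ on a cube in $\mathbb R^p$ that vanishes on the boundary. In a regular model with Fisher information matrix $\mathcal J(w)$, every estimator $\hat w$ satisfies
$$
\mathbb E\|\hat w-w\|^2\ge\frac{p^2}{\mathbb E\operatorname{tr}\mathcal J(w)+\mathbb E\|\nabla\log\pi(w)\|^2}.
$$

**Lemma 7 (Alexandrov's theorem; Evans and Gariepy, 1992, Section 6.4).** A convex function on an open convex subset of $\mathbb R^d$ has a second-order Taylor expansion at Lebesgue-almost every point.
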